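# Overparameterized Multi-Task Learning with Arbitrary Labels: Exact Error and a Universal Law up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) fits one model to the data of several tasks. For the minimum-norm linear learner with $p$ parameters and $n$ samples in total, Banayeeanzade, Soltanolkotabi and Rostami computed the expected generalization error and knowledge transfer in closed form. Their theorem requires standard Gaussian features, linear tasks with additive noise, and $p\ge n+2$. This paper strengthens it in two ways, neither of which uses a model for the labels. First, we give an exact finite-sample formula for arbitrary tasks with spherically symmetric features. It shows that nonlinearity acts as label noise, up to a relative error of at most $6/p^2$. Second, we allow non-Gaussian features with well-conditioned, task-specific, non-commuting covariances, and determine the distribution of the error uniformly over all $n\le p$. To leading order it is an explicit affine function of $1/\chi^2_{p-n+1}$. In particular, the Gaussian factor $1/(p-n-1)$ in the mean is universal down to $p=n+2$. The exact formula also extends to replay-based continual learning (CL).

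## 1 Introduction

Training one model on several tasks lets each task borrow data from the others. It also forces the model to reconcile tasks that disagree. An overparameterized model fits every training label regardless, so the cost of disagreement appears only at test time. This cost is largest near the interpolation threshold, where the number of parameters equals the number of samples.

Banayeeanzade et al. (2025) quantified this effect for linear regression. Their formula is exact and remains valid two parameters away from the threshold. They name three limitations: the features are i.i.d. Gaussian, each task has a linear ground truth, and the noise is additive. Other analyses of pooled data relax the first assumption, but they give approximations that need a gap to the threshold or a ridge penalty.

The main difficulty is that multi-task residuals depend on the features. With one linear task and independent noise, the peak is governed by the small singular values of the design. With different or nonlinear tasks, one must also know how the labels align with the corresponding singular vectors. Our contributions are the following.

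- We compute the expected error and knowledge transfer **exactly for arbitrary labels**, including classification labels, when the features are spherically symmetric (Theorem 3.2). The earlier formula is a special case.
- We find the **distribution of the error for every $n\le p$**, and its mean for every $p\ge n+2$, with arbitrary labels, non-Gaussian features and non-commuting task covariances (Theorem 3.3). The bounds do not depend on the number of tasks.
- We extend the exact formula to continual learning with a replay buffer (Theorem 4.1).

## 2 Related Work

**Multi-Task Learning.** Apart from Banayeeanzade et al. (2025), the closest work is Song et al. (2026). They characterize the pooled minimum-norm interpolator under model shift with a shared covariance, and under covariate shift with a shared signal. They cover non-Gaussian designs, non-commuting covariances and a misspecified linear model, but require $p/n$ to be bounded away from one. Yang et al. (2025) treat the underparameterized regime. Wu et al. (2026) obtain dimension-free equivalents for ridge regression with a common target and commuting covariances. Huang et al. (2026) study Gaussian rows with a common target and eigenbasis under a vanishing penalty. These results neither allow arbitrary labels nor describe the interpolator when $p-n$ is bounded.

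**Continual Learning.** Exact Gaussian formulas are known for sequential fine-tuning (Lin et al., 2023) and for rehearsal (Banayeeanzade et al., 2025; He et al., 2026). Section 4 combines the projection argument of Banayeeanzade et al. with our formula for arbitrary labels.

**Overparameterization and Double Descent.** The single-task theory goes back to Belkin et al. (2020) and Hastie et al. (2022). Holzmüller (2021) proves a distribution-independent lower bound on the peak. That nonlinearity behaves asymptotically like noise is familiar from Mei and Montanari (2022). Shamir (2022) showed that misspecified interpolators favor a reweighted least-squares solution. Theorem 3.2 gives exact multi-task versions of these two effects. A very recent preprint (arXiv:2612.47897) announces a universal law of double descent from a single eigenvalue. We have not compared its statements with ours, and claim no priority for the single-task peak.

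Our proofs borrow two ideas. Exchanging population terms for samples one at a time follows Cheng and Montanari (2024). Applying a central limit theorem on a delocalized null space follows Tao and Vu (2010); see also Nguyen and Vu (2018) and, for random linear systems, Girko (1996).

## 3 Theoretical Results on MTL with Arbitrary Labels

### 3.1 Problem Formulation

**Data Model.** Task $t\in\{1,\dots,T\}$ is a distribution of pairs $(x,y)\in\mathbb R^p\times\mathbb R$, from which we observe $n_t\ge1$ samples. All samples are independent. Put $n=\sum_tn_t\le p$ and $\lambda=p-n$. We work under one of two assumptions.

- **(A) Spherical features.** In each task, $x\ne0$ almost surely, $x/\|x\|$ is uniform on the unit sphere, and $\mathbb E[y^2/\|x\|^2]<\infty$.
- **(B) Heterogeneous features.** For some $\kappa\ge1$, task $t$ has $x=\Sigma_t^{1/2}z$ with $\kappa^{-1}I\preceq\Sigma_t\preceq\kappa I$, and $\mathbb Ey^8\le\kappa$. The coordinates of $z$ are independent, with mean zero, variance one, densities bounded by $\kappa$, and $\mathbb E\exp(z_i^2/\kappa^2)\le2$. Their laws may depend on $t$.

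Beyond these moment conditions, $y$ may depend on $x$ in any way.

**Multi-Task Learner.** Number the pooled samples $j=1,\dots,n$. The learner is

$$\hat w=\arg\min_w\|w\|^2\quad\text{s.t.}\quad x_j^\top w=y_j\ \text{ for all }j.\tag{1}$$

The single-task learner $\hat w_t$ solves the same problem on the samples of task $t$.

**Generalization Error and Knowledge Transfer.** When second moments exist, let $\Sigma_t=\mathbb E[xx^\top]$ and let $w_t^*=\Sigma_t^{-1}\mathbb E[yx]$ be the best linear predictor for task $t$. Then

$$R_t(w):=\mathbb E(y-x^\top w)^2=R_t(w_t^*)+\mathcal L_t(w),\qquad \mathcal L_t(w)=(w-w_t^*)^\top\Sigma_t(w-w_t^*).$$

The two metrics are

$$G(w)=\frac1T\sum_t\mathcal L_t(w),\qquad K=\frac1T\sum_t\mathcal L_t(\hat w_t)-G(\hat w).$$

We first recall the result that we improve.

**Theorem 3.1** (Banayeeanzade et al., 2025). *Let $x\sim\mathcal N(0,I_p)$ and $y=x^\top w_t^*+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$. For $p\ge n+2$,*

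$$\mathbb EG(\hat w)=\sum_{t,t'}\Big(\frac{n_{t'}}{Tp}+\frac{n_tn_{t'}}{2p(p-n-1)}\Big)\|w_t^*-w_{t'}^*\|^2+\frac{p-n}{Tp}\sum_t\|w_t^*\|^2+\frac{n\sigma^2}{p-n-1}.\tag{2}$$

*Subtracting (2) from the average of its single-task versions gives $\mathbb EK$.*

### 3.2 Main Results on Multi-Task Learning

Under (A), write $u=x/\|x\|$ and $\tilde y=y/\|x\|$. Define the effective vector and noise level of task $t$ by

$$\theta_t=p\,\mathbb E[\tilde yu],\qquad \nu_t^2=(p-2)\,\mathbb E(\tilde y-\theta_t^\top u)^2 .$$

Let $f_{t,\ell}$ be the component of $\mathbb E[\tilde y\mid u]$ in the spherical harmonics of degree $\ell$. With $L^2$ norms taken under the uniform probability measure, set

$$\Lambda=\sum_{\ell=3,5,\dots}\mu_\ell\Big(\Big\|\sum_tn_tf_{t,\ell}\Big\|_{L^2}^2-\sum_tn_t\|f_{t,\ell}\|_{L^2}^2\Big),\qquad \mu_\ell=\frac{\ell!}{(p-1)_{\ell-1}},$$

where $(a)_k=a(a+1)\cdots(a+k-1)$.

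**Theorem 3.2.** *Assume (A) and $p\ge n+2$. For every $w\in\mathbb R^p$,*

$$\mathbb E\|\hat w-w\|^2=\underbrace{\sum_t\frac{n_t}{p}\|\theta_t-w\|^2+\sum_{t,t'}\frac{n_tn_{t'}\|\theta_t-\theta_{t'}\|^2}{2p(p-n-1)}}_{\text{term }G_1}+\underbrace{\frac{p-n}{p}\|w\|^2}_{\text{term }G_2}+\underbrace{\frac{\sum_tn_t\nu_t^2}{p-n-1}}_{\text{term }G_3}-\underbrace{\frac{\Lambda}{p-n-1}}_{\text{term }G_4}.\tag{3}$$

*Moreover,*

$$|G_4|\le\frac{6(n-1)}{p(p-1)(p-2)}\,G_3\le\frac6{p^2}\,G_3,\tag{4}$$

*and the first inequality is attained.*

When $\Sigma_t=I$, averaging (3) over $w=w_1^*,\dots,w_T^*$ gives $\mathbb EG(\hat w)$ exactly. Applying (3) to each task alone then gives $\mathbb EK$ exactly. In the model of Theorem 3.1 we have $\theta_t=w_t^*$, $\nu_t=\sigma$ and $\Lambda=0$, which recovers (2).

We next turn to (B). Fix a probability vector $\pi$ on the tasks, and put $\mathcal L=\sum_t\pi_t\mathcal L_t$ and $\Gamma=\sum_t\pi_t\Sigma_t$. Uniform weights give $\mathcal L=G$. Let $M\succ0$ and $\tau_1,\dots,\tau_T$ solve

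$$M=\Big(\lambda I+\sum_t\frac{n_t}{\tau_t}\Sigma_t\Big)^{-1},\qquad\tau_t=\operatorname{tr}(\Sigma_tM),\qquad\operatorname{tr}M=1.\tag{5}$$

For $\lambda>0$, let $a_1,\dots,a_T$ solve the linear system

$$\tau_ta_t=\lambda\operatorname{tr}(\Sigma_tM\Gamma M)+\sum_{t'}\frac{n_{t'}a_{t'}}{\tau_{t'}}\operatorname{tr}(\Sigma_tM\Sigma_{t'}M).\tag{6}$$

For $\lambda=0$, take the constant solution $a_t=\operatorname{tr}(\Gamma M)$. Lemma A.4 shows that these quantities are well defined. Finally, set

$$\bar w=M\sum_t\frac{n_t}{\tau_t}\Sigma_tw_t^*,\qquad V=\sum_t\frac{n_ta_t}{\tau_t}R_t(\bar w).\tag{7}$$

We compare distributions through

$$\mathcal W_q(X,Y)=\sup\big\{|\mathbb E\psi(X)-\mathbb E\psi(Y)|:\ |\psi(a)-\psi(b)|\le|a-b|^q\ \text{for all }a,b\big\}.$$

For $q=1$ this is the Wasserstein distance. For every $q\in(0,1]$, convergence in $\mathcal W_q$ implies convergence in distribution.

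**Theorem 3.3.** *Assume (B). There are $c,C>0$, depending only on $\kappa$, such that for all $p\ge C$, all $T$ and all $n\le p$,*

$$\mathcal W_q\Big(\mathcal L(\hat w),\ \mathcal L(\bar w)+\frac VZ\Big)^{1/q}\le\frac{Cp^{1-c}}{p-n+1},\qquad Z\sim\chi^2_{p-n+1},\tag{8}$$

*where $q=1$ if $p\ge n+2$, and $q=1/4$ if $p\in\{n,n+1\}$. In particular, for uniform $\pi$ and every $p\ge n+2$,*

$$\begin{aligned}\mathbb EG(\hat w)&=G(\bar w)+\frac{V+O(p^{1-c})}{p-n-1},\\ \mathbb EK&=\frac1T\sum_t\Big[\mathcal L_t(\bar w_t)+\frac{V_t}{p-n_t-1}\Big]-G(\bar w)-\frac{V+O(p^{1-c})}{p-n-1}.\end{aligned}\tag{9}$$

*Here $\bar w_t$ and $V_t$ are the quantities (7) for task $t$ alone.*

If $n\ge p/2$ and the best pooled loss $\min_w\sum_t\frac{n_t}{n}R_t(w)$ is bounded below, then $V$ has order $p$. The formula for $\mathbb EG$ then has relative error $O(p^{-c})$, even at $p=n+2$. All proofs are in Appendix A. The theorems lead to four observations.

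1. **Nonlinearity is almost exactly noise.** The nonlinear parts of different tasks interact only through $G_4$. Dropping this term changes (3) by a fraction at most $6/p^2$, whatever the labels.

2. **Noiseless classification has a peak.** Take standard Gaussian features and $y=\operatorname{sign}(v_t^\top x)$ with $\|v_t\|=1$. Then
$$\theta_t=\frac p{p-1}\sqrt{\frac2\pi}\,v_t,\qquad \nu_t^2=1-\frac{2p(p-2)}{\pi(p-1)^2}.$$
Thus $G_3$ produces a peak even if all tasks coincide.

3. **The peak has a universal shape and an explicit height.** At $p=n$, the error is distributed to leading order as
$$\frac{\operatorname{tr}(\Gamma M)}{\chi_1^2}\,\min_w\sum_t\frac{n_t}{\tau_t}R_t(w).$$
Noise, nonlinearity and task dissimilarity enter only through this minimum.

4. **Covariate shift alone cannot lower the peak.** Suppose the tasks have equal sample sizes, the same $w_t^*$, and the same residual loss $\sigma^2$. At $p=n$, uniform $\pi$ gives
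$$V=n\sigma^2\Big(\frac1T\sum_t\tau_t\Big)\Big(\frac1T\sum_t\tau_t^{-1}\Big)\ge n\sigma^2 .$$
Equality holds exactly when all $\tau_t$ agree.

## 4 Theoretical Results on CL with Arbitrary Labels

Now let the datasets $\mathcal D_1,\mathcal D_2,\dots$ arrive in order. The buffers satisfy $\mathcal M_0=\emptyset$ and $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\mathcal D_t$, and the stored indices are fixed in advance.

Retraining from zero on $\mathcal M_{t-1}\cup\mathcal D_t$ is an instance of (1), so both theorems apply to it. The other standard learner starts at $w^{(0)}=0$ and takes $w^{(t)}$ to be the interpolator of $\mathcal M_{t-1}\cup\mathcal D_t$ closest to $w^{(t-1)}$. Write $\mathcal R_w(\mathcal S)$ for the right side of (3) on a sample set $\mathcal S$, with $\mathcal R_w(\emptyset)=\|w\|^2$.

**Theorem 4.1.** *Assume (A) and $p\ge|\mathcal M_{t-1}|+n_t+2$ for all $t$. For every $w\in\mathbb R^p$,*

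$$\mathbb E\|w^{(t)}-w\|^2=\mathcal R_w(\mathcal M_{t-1}\cup\mathcal D_t)+\Big(1-\frac{n_t}{p-|\mathcal M_{t-1}|}\Big)\Big(\mathbb E\|w^{(t-1)}-w\|^2-\mathcal R_w(\mathcal M_{t-1})\Big).\tag{10}$$

For $\Sigma_t=I$, this recursion determines the expected error and forgetting on every task at every time.

## 5 Conclusion

Exact formulas for overparameterized MTL and replay do not require linear tasks. Spherical symmetry of the features is enough. When that symmetry is replaced by (B), the error follows an explicit inverse chi-square law to leading order throughout the overparameterized regime, including the threshold. Appendix B discusses the remaining limitations.

## References

- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- A. Banayeeanzade, M. Soltanolkotabi and M. Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. *TMLR*, 2025. arXiv:2408.16939.
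- M. Belkin, D. Hsu and J. Xu. Two models of double descent for weak features. *SIAM J. Math. Data Sci.*, 2020.
- C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- V. L. Girko. *Theory of Linear Algebraic Equations with Random Coefficients.* Allerton, 1996.
- T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- J. He, L. Bai and X. Yang. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.
- K. H. Huang, H. Ye, S. Laha and M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.
- S. Lin, P. Ju, Y. Liang and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.
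- S. Mei and A. Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.*, 2022.
- H. Nguyen and V. Vu. Normal vector of a random hyperplane. *IMRN*, 2018.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
- O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.
- Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya and P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944, version of December 2026.
- T. Tao and V. Vu. Random matrices: The distribution of the smallest singular values. *GAFA*, 2010.
- D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.
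- F. Yang, H. R. Zhang, S. Wu, C. Ré and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR*, 2025.

## A Proof of Theorems

### A.1 Useful Lemmas

The first two lemmas serve Theorem 3.2.

**Lemma A.1.** *Let $U=[u_1,\dots,u_n]$ have independent columns, uniform on the unit sphere of $\mathbb R^p$, with $p\ge n+2$. Put $H=(U^\top U)^{-1}$. For every nonempty set $S$ of columns,*

$$\mathbb E[H_{SS}\mid U_S]=\frac{p-|S|-1}{p-n-1}(U_S^\top U_S)^{-1}.$$

*Given $u_j$, the $j$-th column of $UH$ has mean $u_j$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of the columns outside $S$. It is a uniformly random projector, independent of $U_S$. Write $U_S=OA$, where $O$ has orthonormal columns and $A$ is square. The Schur complement formula gives

$$H_{SS}=A^{-1}(O^\top\Pi O)^{-1}A^{-\top}.$$

The law of $O^\top\Pi O$ does not depend on $O$ and is invariant under orthogonal conjugation. So the conditional mean of $H_{SS}$ is $\gamma(U_S^\top U_S)^{-1}$ for a constant $\gamma$. The same argument, with the same $\gamma$, applies to standard Gaussian columns. For these, the inverse Wishart means give $1/(p-n-1)=\gamma/(p-|S|-1)$. This identifies $\gamma$ and shows that it is finite.

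The $j$-th column of $UH$ has integrable squared norm $H_{jj}$, and its inner product with $u_j$ is one. Its conditional law is invariant under all orthogonal maps that fix $u_j$. Hence its mean is $u_j$. ∎

**Lemma A.2.** *Let $p\ge4$ and $k(\rho)=\rho/(1-\rho^2)$. The operator with kernel $k(u^\top u')$ is bounded on $L^2$ of the sphere. On harmonics of degree $\ell$, its eigenvalue is $\mu_\ell/(p-3)$ for odd $\ell$ and zero for even $\ell$.*

*Proof.* Put $b=(p-1)/2>1$. The density of $\rho=u^\top u'$ is proportional to $(1-\rho^2)^{b-1}$. Thus $\mathbb E|k(\rho)|<\infty$, and Schur's test gives boundedness.

By the Funk–Hecke and Rodrigues formulas (Atkinson and Han, 2012, Chapter 2), an integrable kernel $h(u^\top u')$ has eigenvalues $\mathbb E[h(\rho)P_\ell(\rho)]$, where

$$P_\ell(\rho)=\frac{(-1)^\ell}{2^\ell(b)_\ell}(1-\rho^2)^{1-b}\frac{d^\ell}{d\rho^\ell}(1-\rho^2)^{\ell+b-1}.$$

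Take $h(\rho)=1/(1-\rho)$ and integrate by parts $\ell$ times. The boundary terms vanish because $b>1$. Since $(1+\rho)/2\sim\mathrm{Beta}(b,b)$, the eigenvalue is

$$\frac{\ell!}{2^\ell(b)_\ell}\,\mathbb E\frac{(1+\rho)^\ell}{1-\rho}=\frac{\ell!}{2(b-1)(2b)_{\ell-1}}=\frac{\mu_\ell}{p-3}.$$

Finally, $k$ is the odd part of $h$, and $P_\ell$ has the parity of $\ell$. ∎

**Notations.** The remaining lemmas assume (B). Constants $c,C$ and implied constants depend only on $\kappa$, and $C_r$ may also depend on $r$. The dimension $p$ is sufficiently large. A sample $j$ inherits $\Sigma_j,R_j,\tau_j,a_j$ from its task. We write $\mathbb E_k$ for expectation given the first $k$ samples, and set

$$\mathcal I_k=\{w:x_j^\top w=y_j\text{ for }j\le k\},\qquad H_k=\{v:x_j^\top v=0\text{ for }j\le k\}.$$

Almost surely $H_k$ has dimension $d_k=p-k$. Its orthogonal projector is $P_k$.

**Lemma A.3.** *Let $x$ be a feature vector with covariance $\Sigma$.*

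1. *For a unit vector $v$, the variable $v^\top x$ has sub-Gaussian norm and density at most $C$.*
2. *For symmetric $B$ and $r\ge1$, we have $\|x^\top Bx-\operatorname{tr}(\Sigma B)\|_{L^r}\le C_r\|B\|_F$.*
3. *For $r>0$ and an orthogonal projector $P$ of rank $d>2r$, we have $\mathbb E(d/\|Px\|^2)^r\le C_r$.*

*Proof.* The sub-Gaussian bound is standard, and part 2 is the moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Rudelson and Vershynin (2015, Theorem 1.1) prove that if $z$ has independent coordinates with densities at most $\kappa$, its projection onto any $d$-dimensional subspace has density at most $(C\kappa)^d$. The case $d=1$ completes part 1.

For part 3, let $P'$ project onto $\Sigma^{1/2}\operatorname{range}(P)$. Then $\|Px\|^2\ge\|P'z\|^2/\kappa$. Bounding the volume of a ball gives $\mathbb P(\|Px\|\le\epsilon\sqrt d)\le(C\epsilon)^d$, and we integrate this tail. ∎

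**Lemma A.4.** *System (5) has a unique solution, and so does (6) when $\lambda>0$. We have $\tau_t,a_t\in[\kappa^{-1},\kappa]$, $\|M\|\le C/p$ and $\|\bar w\|\le C$. The vector $\bar w$ attains*

$$\Phi:=\min_w\Big\{\lambda\|w\|^2+\sum_jR_j(w)/\tau_j\Big\},$$

*and $0\le\Phi,V\le Cp$. If $\lambda\le p/2$, then $V=\operatorname{tr}(\Gamma M)\Phi+O(\lambda)$.*

*Proof.* On positive semidefinite matrices of trace one, consider the map $M\mapsto N/\operatorname{tr}N$, where $N=(\lambda I+\sum_j\Sigma_j/\operatorname{tr}(\Sigma_jM))^{-1}$. Brouwer's theorem gives a point with $N=\gamma M$. Then $p/\gamma=\operatorname{tr}(N^{-1}M)=\lambda+n=p$, so $\gamma=1$.

Given two solutions, label them so that $\gamma:=\max_t\tau_t'/\tau_t\ge1$. Then $M'\preceq\gamma M$, while $\operatorname{tr}\Sigma_t(\gamma M-M')=0$ at a maximizing $t$. Hence $M'=\gamma M$, and the trace condition gives $M'=M$. The bounds on $\tau_t,M,\bar w,\Phi$ and the optimality of $\bar w$ follow directly from (5), (7) and $\|w_t^*\|\le C$.

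The remaining claims are immediate for $\lambda=0$. For $\lambda>0$, write (6) as $a_t=b_t+\sum_{t'}n_{t'}J_{tt'}a_{t'}$, where

$$b_t=\frac{\lambda\operatorname{tr}(\Sigma_tM\Gamma M)}{\tau_t},\qquad J_{tt'}=\frac{\operatorname{tr}(\Sigma_tM\Sigma_{t'}M)}{\tau_t\tau_{t'}}\ge c\operatorname{tr}M^2\ge\frac cp .$$

By (5), $\sum_{t'}n_{t'}J_{tt'}=1-\epsilon_t$, with $\epsilon_t=\lambda\operatorname{tr}(\Sigma_tM^2)/\tau_t\in(0,C\lambda/p]$. The Neumann series therefore gives a unique solution. The map $b\mapsto a$ preserves order and sends $\epsilon$ to the all-ones vector. Since $b_t/\epsilon_t\in[\kappa^{-1},\kappa]$, also $a_t\in[\kappa^{-1},\kappa]$. In particular $0\le V\le Cp$.

At an index $t$ where $a_t$ is largest,

$$\sum_{t'}n_{t'}J_{tt'}(a_{\max}-a_{t'})=b_t-\epsilon_ta_{\max}\le C\lambda/p .$$

Adding the analogous inequality for $a_{\min}$ and using $J_{tt'}\ge c/p$ gives $a_{\max}-a_{\min}\le C\lambda/n$.

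Since $J$ is symmetric, $\sum_tn_t\epsilon_ta_t=\sum_tn_tb_t$. Let $\bar a$ be the average of the $a_t$ with weights $n_t\epsilon_t$. By (5), this identity reads

$$\bar a\,(1-\lambda\operatorname{tr}M^2)=\operatorname{tr}(\Gamma M)-\lambda\operatorname{tr}(\Gamma M^2).$$

For $\lambda\le p/2$ we conclude that $a_t=\operatorname{tr}(\Gamma M)+O(\lambda/p)$. Substituting into (7) proves the last claim. ∎

The next lemma replaces population losses by interpolation constraints, one sample at a time. For $|s|\le s_0$, a small constant, put $\omega_j=(1+sa_j)/\tau_j$ and

$$Q_k(w)=\lambda\big(\|w\|^2+s\mathcal L(w)\big)+\sum_{j>k}\omega_jR_j(w),\qquad A_k=\lambda(I+s\Gamma)+\sum_{j>k}\omega_j\Sigma_j .$$

Since $d_k=\lambda+n-k$,

$$cd_kI\preceq A_k\preceq Cd_kI,\qquad Q_k(w)\ge d_k(c\|w\|^2-C).\tag{11}$$

Let $\Phi_k=\Phi_k(s)=\min_{\mathcal I_k}Q_k$. Let $M_k$ be the pseudoinverse of $P_kA_kP_k$, and set

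$$e_k=\max_{B\in\{I,\Sigma_1,\dots,\Sigma_T\}}|\operatorname{tr}B(M_k-M_0)| .$$

At $s=0$ we have $M_0=M$ and $\Phi_0=\Phi$.

**Lemma A.5.** *There is $C_0=C_0(\kappa)\ge1$ such that, for $k\le n$ with $d_k\ge\sqrt p$ and for every $r\ge4$,*

$$\|e_k\|_{L^r}+\frac{\mathbb E|\Phi_k-\Phi_0|}p\le C_r\Big(\frac p{d_k}\Big)^{C_0}(s^2+p^{-1/4}),\qquad\|\Phi_k\|_{L^2}\le Cp\Big(\frac p{d_k}\Big)^{C_0}.$$

*Proof.* We have $A_0=M^{-1}+sE$, where $E=\lambda\Gamma+\sum_ja_j\Sigma_j/\tau_j$ has norm at most $Cp$. Hence $\|M_0-M+sMEM\|\le Cs^2/p$. By (6),

$$\operatorname{tr}(\Sigma_jM_0)=\tau_j(1-sa_j)+O(s^2)=\omega_j^{-1}+O(s^2).\tag{12}$$

Consider a step from $k$ to $k+1$ with $d_{k+1}\ge\sqrt p$. Write $d=d_k$, and drop the index $k+1$ from $x,y,\Sigma,R,\omega$. Let $N$ be the pseudoinverse of $P_kA_{k+1}P_k$. Both $N$ and $M_k$ lie between $cP_k/d$ and $CP_k/d$, and

$$N-M_k=\omega M_k\Sigma N,\qquad M_{k+1}=N-\frac{Nxx^\top N}{x^\top Nx}.$$

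In particular, $\operatorname{tr}(\Sigma N)\ge c$, and $N-M_k$ has norm $O(d^{-2})$ and rank at most $d$. Put $\beta=1/(x^\top Nx)-\omega$. By (12),

$$|\beta|\le C(e_k+s^2+d^{-1})+\Big|\frac1{x^\top Nx}-\frac1{\operatorname{tr}(\Sigma N)}\Big|.\tag{13}$$

By Lemma A.3 and Cauchy–Schwarz, the last term has conditional $L^r$ norm at most $C_rd^{-1/2}$ when $d>4r$. We may assume $\sqrt p>4r$ when bounding $\|e_k\|_{L^r}$, because $e_k\le C$ always.

*The traces.* For each $B$ in the definition of $e_k$,

$$\operatorname{tr}B(M_{k+1}-M_k)=-\beta\operatorname{tr}(\Sigma NBN)-\frac{x^\top NBNx-\operatorname{tr}(\Sigma NBN)}{x^\top Nx}+O(d^{-2}).$$

Here $\operatorname{tr}(\Sigma NBN)\le C/d$ and $\|NBN\|_F\le Cd^{-3/2}$. Taking a maximum over $T+1\le2p$ matrices costs a factor $(2p)^{1/r}$ in $L^r$. Thus

$$e_{k+1}\le e_k+\frac Cd(e_k+s^2)+\zeta_k,\qquad\|\zeta_k\|_{L^r}\le C_rp^{1/4}d^{-3/2},$$

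with $C$ independent of $r$. Iterating gives $e_k\le(p/d_k)^C(s^2+\sum_{i<k}\zeta_i)$. Since $\sum_{i<k}d_i^{-3/2}\le2p^{-1/2}(p/d_k)^{1/2}$, the bound on $e_k$ follows.

*The minimum values.* Let $u$ minimize $Q_{k+1}$ on $\mathcal I_k$. It depends only on the first $k$ samples. Completing squares on $u+H_k$ gives

$$\Phi_{k+1}=Q_{k+1}(u)+\frac{(y-x^\top u)^2}{x^\top Nx},\qquad\Phi_k=Q_{k+1}(u)+\omega R(u)-\frac{\omega^2}4\nabla R(u)^\top M_k\nabla R(u).$$

Consequently,

$$\Phi_{k+1}-\Phi_k=\omega\big[(y-x^\top u)^2-R(u)\big]+\beta(y-x^\top u)^2+O\Big(\frac{1+\|u\|^2}d\Big).\tag{14}$$

Since $Q_{k+1}\le Q_k$, we have $Q_{k+1}(u)\le\Phi_k$. Then (11) gives $1+\|u\|^2\le C(1+|\Phi_k|/d)$.

Conditionally, $(y-x^\top u)^2$ has $L^4$ norm at most $C(1+\|u\|^2)$, and $\beta$ has $L^4$ norm at most $C(e_k+s^2+d^{-1/2})\le C$. So (14) implies

$$\|\Phi_{k+1}\|_{L^2}\le(1+C/d)\|\Phi_k\|_{L^2}+C .$$

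As $|\Phi_0|\le Cp$, this proves the bound on $\|\Phi_k\|_{L^2}$. It also gives $\big\|1+\|u\|^2\big\|_{L^2}\le C(p/d)^C$.

Now sum (14) over the steps before $k$. The first terms are martingale differences, so their sum has $L^2$ norm at most $C\sqrt p\,(p/d_k)^C$. At each step, the other two terms have mean absolute value at most

$$C\,\mathbb E\big[(1+\|u\|^2)(e_k+s^2+d^{-1/2})\big]\le C(p/d)^C(s^2+p^{-1/4})$$

by Cauchy–Schwarz. There are at most $p$ steps, which finishes the proof. ∎

Lemma A.5 loses its force close to the threshold. There we use a different fact: every fixed quadratic form is almost constant on the unit sphere of a small null space. For a subspace $H$, let $\operatorname{osc}_H(B)$ be the maximum minus the minimum of $v^\top Bv$ over unit vectors $v\in H$.

**Lemma A.6.** *Fix $0\preceq B\preceq\kappa I$ and $k\le n$ with $d_k\ge\sqrt p$. With probability at least $1-3pe^{-\sqrt p}$, we have $\operatorname{osc}_{H_k}(B)\le C(d_k/p)^c$.*

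*Proof.* Condition on the first $i$ samples, and suppose that $d=d_i\ge\sqrt p$ and $i+m\le n$, where $m=\lceil3d/4\rceil$. Define $Y:H_i\to\mathbb R^m$ by $Yv=(x_j^\top v)_{i<j\le i+m}$. Its kernel is $H_{i+m}$.

Diagonalize the compression of $B$ to $H_i$. Let $E_+$ be spanned by the top $\lceil d/2\rceil$ eigenvectors and $E_-$ by the others. Let $b_{\min}\le b\le b_{\max}$ be the smallest eigenvalue, a value separating the two groups, and the largest eigenvalue.

For unit vectors $h$ and $v$, the variable $h^\top Yv$ has sub-Gaussian norm at most $C$. A union bound over $1/4$-nets gives $\|Y\|\le C_1\sqrt d$ with probability at least $1-e^{-d}$, for a constant $C_1\ge1$.

For a fixed unit $v$, the coordinates of $Yv$ are independent and have bounded densities. Hence $\mathbb P(\|Yv\|\le2\epsilon\sqrt d)\le(C\epsilon)^m$. The unit sphere of each of $E_\pm$ has an $(\epsilon/C_1)$-net with at most $(3C_1/\epsilon)^{3d/5}$ points. Since $m\ge3d/4$, a small constant $\epsilon$ makes each union bound at most $e^{-d}$. So with probability at least $1-3e^{-d}$,

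$$\epsilon\sqrt d\,\|v\|\le\|Yv\|\le C_1\sqrt d\,\|v\|\qquad\text{for all }v\in E_+\cup E_- .$$

On this event, take a unit vector $v=v_++v_-\in H_{i+m}$. From $Yv_+=-Yv_-$ we get $\|v_\pm\|^2\ge\gamma:=\epsilon^2/(\epsilon^2+C_1^2)$. Therefore

$$b_{\min}+\gamma(b-b_{\min})\le v^\top Bv\le b_{\max}-\gamma(b_{\max}-b).$$

The oscillation thus shrinks by the factor $1-\gamma$, while the dimension falls to $\lfloor d/4\rfloor$. Start at $i=0$ and repeat this $\lfloor\log_4(p/d_k)\rfloor$ times. The resulting subspace contains $H_k$, which proves the lemma. ∎

**Lemma A.7.** *Let $x=\Sigma^{1/2}z$ be a feature vector, $\tau\in[\kappa^{-1},\kappa]$ and $\delta\in(0,1)$. Suppose every unit vector $v$ of a subspace $H$ satisfies*

$$|v^\top\Sigma v-\tau|\le\delta,\qquad\|\Sigma^{1/2}v\|_\infty^2\le\delta.\tag{15}$$

*Let $P$ project onto a $d$-dimensional subspace of $H$, and let $v_0\in H$ be a unit vector with $Pv_0=0$. Put $\Theta=(v_0^\top x)^2/\|Px\|^2$, and let $\varphi_d$ be a ratio $\chi_1^2/\chi_d^2$ of independent variables. Then*

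$$\mathcal W_q(\Theta,\varphi_d)\le C(\delta^c/d)^q$$

*for $q=1$, $d\ge3$, and for $q=1/4$, $d\ge1$.*

*Proof.* Identify the range of $P$ with $\mathbb R^d$, and write

$$\xi=(\xi_0,\xi')=(v_0^\top x,\ Px/\sqrt d)=\sum_{i=1}^pz_i\gamma_i .$$

By (15), $\|\gamma_i\|^2\le2\delta$. Also $\sum_i\|\gamma_i\|^2\le2\kappa$. Let $g=(g_0,g')$ be standard Gaussian in $\mathbb R^{1+d}$, and put $\xi^\circ=\sqrt\tau\,(g_0,g'/\sqrt d)$. For $h(\xi)=\xi_0^2/\|\xi'\|^2$, we have $h(\xi)=d\Theta$ and $h(\xi^\circ)\sim d\varphi_d$.

For $\epsilon\in(0,1)$, define

$$h_\epsilon(\xi)=\frac{\xi_0^2}{\|\xi'\|^2+\epsilon(1+\xi_0^2)},\qquad\text{so that}\qquad0\le h-h_\epsilon\le h\Big(\frac{\epsilon(1+\xi_0^2)}{\|\xi'\|^2}\Big)^{1/8}.$$

Hölder's inequality and Lemma A.3, with $r=4q/3$ in part 3, give $\mathbb E|h-h_\epsilon|^q\le C\epsilon^{q/8}$ at both $\xi$ and $\xi^\circ$. The denominator of $h_\epsilon$ is at least $\epsilon(1+\|\xi\|^2)$. Hence the first three derivatives of $h_\epsilon$ have operator norm at most $C\epsilon^{-4}$, uniformly in $d$.

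Let $\psi$ be a test function for $\mathcal W_q$. Its mollification $\psi_\epsilon$ at scale $\epsilon$ is within $\epsilon^q$ of $\psi$, and its first three derivatives are at most $C\epsilon^{-3}$. So the first three derivatives of $f=\psi_\epsilon\circ h_\epsilon$ are at most $C\epsilon^{-15}$.

Replace the $z_i$ by standard Gaussians one at a time. The first two moments match, so Taylor's formula shows that $\mathbb Ef(\xi)$ changes by at most

$$C\epsilon^{-15}\sum_i\|\gamma_i\|^3\le C\epsilon^{-15}\sqrt\delta .$$

The resulting vector has the law of $\operatorname{diag}(1,d^{-1/2}I)\,\tilde\Sigma^{1/2}g$, where $\tilde\Sigma$ is the compression of $\Sigma$ to the span of $v_0$ and the range of $P$. By (15), $\|\tilde\Sigma^{1/2}-\sqrt\tau I\|\le C\delta$. The diagonal matrix has Frobenius norm $\sqrt2$, so this vector is within $C\delta$ of $\xi^\circ$ in $L^2$. Altogether,

$$\mathcal W_q(d\Theta,d\varphi_d)\le C\big(\epsilon^{q/8}+\epsilon^{-15}\sqrt\delta\big).$$

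Take $\epsilon=\delta^{1/60}$ and rescale by $d$. ∎

### A.2 Proof of Theorem 3.2

Dividing constraint $j$ by $\|x_j\|$ does not change (1). In the notation of Lemma A.1, we therefore have $\hat w=UH\tilde y$ and $\|\hat w\|^2=\tilde y^\top H\tilde y$. Each label is independent of all other samples, so the lemma gives

$$\mathbb E\hat w=\frac1p\sum_j\theta_j,\qquad (p-n-1)\,\mathbb E\|\hat w\|^2=(p-2)\sum_j\mathbb E\tilde y_j^2-(p-3)\sum_{i\ne j}\mathbb E\big[\tilde y_i\tilde y_j\,k(u_i^\top u_j)\big].$$

The off-diagonal terms are integrable because $2|\tilde y_i\tilde y_jH_{ij}|\le\tilde y_i^2H_{ii}+\tilde y_j^2H_{jj}$. They occur only if $n\ge2$, in which case $p\ge4$.

The degree-one component of $\mathbb E[\tilde y_j\mid u_j]$ is $\theta_j^\top u_j$. By orthogonality and Lemma A.2,

$$(p-2)\,\mathbb E\tilde y_j^2=\frac{p-2}p\|\theta_j\|^2+\nu_j^2,\qquad(p-3)\,\mathbb E\big[\tilde y_i\tilde y_jk(u_i^\top u_j)\big]=\frac{\theta_i^\top\theta_j}p+\sum_{\ell=3,5,\dots}\mu_\ell\langle f_{i,\ell},f_{j,\ell}\rangle .$$

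Summed over $i\ne j$, the last series equals $\Lambda$. Using $n\sum_j\|\theta_j\|^2-\|\sum_j\theta_j\|^2=\frac12\sum_{i,j}\|\theta_i-\theta_j\|^2$, we obtain

$$\mathbb E\|\hat w\|^2=\frac1p\sum_j\|\theta_j\|^2+\frac{\frac1{2p}\sum_{i,j}\|\theta_i-\theta_j\|^2+\sum_j\nu_j^2-\Lambda}{p-n-1}.$$

Adding $\|w\|^2-2w^\top\mathbb E\hat w$ proves (3).

For (4), note that $\mu_{\ell+1}/\mu_\ell=(\ell+1)/(p+\ell-2)\le1$ and $\mu_3=6/(p(p-1))$. Bessel's inequality gives $\sum_{\ell\ge3}\|f_{j,\ell}\|_{L^2}^2\le\nu_j^2/(p-2)$. Hence

$$|\Lambda|\le\frac{\mu_3}{p-2}\sum_{i\ne j}\nu_i\nu_j\le\frac{\mu_3(n-1)}{p-2}\sum_j\nu_j^2 .$$

Equality holds when $\tilde y$ is the same harmonic of degree three in every task. The second inequality in (4) follows from $n-1\le p-3$ and $p(p-3)\le(p-1)(p-2)$. ∎

### A.3 Proof of Theorem 3.3

It suffices to prove (8). Taking $\psi$ to be the identity, for the pooled problem and for each task alone, then gives (9). We use freely the triangle inequality for $\mathcal W_q$ and the bound $\mathcal W_q(X,Y)\le\mathbb E|X-Y|^q$.

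Put $\alpha=1/(16C_0)$ and $D=\lceil p^{1-\alpha}\rceil$. Whenever $d_k\ge D$, Lemma A.5 applies with $(p/d_k)^{C_0}\le p^{1/16}$.

**Case 1: $\lambda\ge D$.** Take $s=p^{-1/8}$. Evaluating $Q_n$ at $\hat w$ gives $\Phi_n(\pm s)\le\Phi_n(0)\pm s\lambda\mathcal L(\hat w)$. Therefore

$$\frac{\Phi_n(s)-\Phi_n(0)}s\le\lambda\mathcal L(\hat w)\le\frac{\Phi_n(0)-\Phi_n(-s)}s .$$

The gradient of $Q_0$ at $\bar w$ has norm $O(ps)$, and $A_0\succeq cpI$. Completing the square gives

$$\Phi_0(\pm s)=\Phi\pm s\big(\lambda\mathcal L(\bar w)+V\big)+O(ps^2).$$

Lemma A.5 gives $\mathbb E|\Phi_n-\Phi_0|\le Cp^{13/16}$ at each of the parameter values $0,\pm s$. It follows that

$$\mathbb E\big|\mathcal L(\hat w)-\mathcal L(\bar w)-V/\lambda\big|\le Cp^{15/16}/\lambda .$$

Since $\mathbb E|V/Z-V/\lambda|\le Cp\lambda^{-3/2}$ and $\lambda\ge\sqrt p$, this proves (8).

**Case 2: $\lambda<D$.** From now on $s=0$. Put $D_1=\lceil p^{1-\alpha/2}\rceil$, $k_1=p-D_1$ and $k_0=p-D$, so that $k_1<k_0<n$. We show that from time $k_0$ on, each sample approximately multiplies the squared norm of the learner by an independent factor $1+\varphi_d$.

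*Step 1: a good event.* Apply Lemma A.6 at time $k_1$ to every $\Sigma_t$, and to $hh^\top$ for every column $h$ of every $\Sigma_t^{1/2}$. There are at most $2p^2$ such matrices. The rank-one forms have minimum zero on the unit sphere of $H_{k_1}$, so the lemma bounds their maxima.

By Lemma A.5 and Markov's inequality, $e_{k_1}\le p^{-1/8}$ outside an event of probability $C_rp^{-r/16}$. In that case

$$\operatorname{tr}(\Sigma_tM_{k_1})/\operatorname{tr}M_{k_1}=\tau_t+O(p^{-1/8}).$$

This ratio is an average of values $v^\top\Sigma_tv$ over unit vectors of $H_{k_1}$.

We thus obtain an event $\mathcal E$, determined by the first $k_1$ samples, on which (15) holds for $H=H_{k_1}$ and all pairs $(\Sigma_t,\tau_t)$, with $\delta=Cp^{-c}$. Its complement has probability at most $C_rp^{-r}$ for every $r$.

Choose $\eta=p^{-c'}$ with $c'=c'(\kappa)>0$ so small that the following are all $O(\eta)$: the number $\delta$, its power $\delta^c$ in Lemma A.7, and

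$$(D/D_1)^{1/2},\qquad D/p,\qquad D^{-1/2},\qquad p^{-1/8}.$$

Let $w'$ be the minimum-norm point of $\mathcal I_{k_1}$, and put $\Omega=1+\|w'\|^2$. By (11), $\Omega\le C(1+\Phi_{k_1}/D_1)$. Lemma A.5 then gives

$$\|\Omega\|_{L^2}\le p^C,\qquad\mathbb E\Omega\le Cp/D_1\le C\eta^2p/D.\tag{16}$$

On $\mathcal E$, expanding the quadratics shows that for all $v\in H_{k_1}$,

$$\big|R_t(w'+v)-\tau_t\|v\|^2\big|+\big|\mathcal L(w'+v)-\operatorname{tr}(\Gamma M)\|v\|^2\big|\le C\big(\eta\|v\|^2+\Omega/\eta\big).\tag{17}$$

*Step 2: adding one sample.* For $k\ge k_1$, write the minimum-norm point of $\mathcal I_k$ as $w'+v_k$. Then $v_k\in H_{k_1}$ and $v_k\perp H_k$. Put $S_k=\|v_k\|^2$, so that $S_{k_1}=0$. If $(x,y)$ is sample $k+1$, then

$$S_{k+1}=S_k+\frac{(y-x^\top w'-x^\top v_k)^2}{\|P_kx\|^2}.$$

Let $\Theta_k=(x^\top v_k)^2/(S_k\|P_kx\|^2)$, with $\Theta_k=0$ if $S_k=0$. For every $\epsilon\in(0,1]$,

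$$|S_{k+1}-S_k(1+\Theta_k)|\le\epsilon S_k\Theta_k+\frac2\epsilon\,\frac{(y-x^\top w')^2}{\|P_kx\|^2}.\tag{18}$$

Write $d=d_k$. In this step, take $q=1$ if $d\ge3$, and $q=1/4$ otherwise. Hölder's inequality with exponents $4$ and $4/3$, together with Lemma A.3, gives

$$\mathbb E_k\Theta_k^q\le Cd^{-q},\qquad\mathbb E_k\Big(\frac{(y-x^\top w')^2}{\|P_kx\|^2}\Big)^q\le C(\Omega/d)^q.\tag{19}$$

This uses the eighth moment of $y$, and no independence between $y$ and $x$.

Taking $\epsilon=1$ in (18) shows that

$$\mathbb E_k(S_{k+1}+\Omega)^q\le(1+Cd^{-q})(S_k+\Omega)^q.\tag{20}$$

Let $n'=\min(n,p-2)$. All steps before $n'$ have $d\ge3$, and at most two steps follow. For $k_1\le k\le n'$, (16) and (20) give

$$\mathbb E\big[(S_k+\Omega)\mathbf 1_{\mathcal E^c}\big]\le p^C\,\|\Omega\|_{L^2}\,\mathbb P(\mathcal E^c)^{1/2}\le C.\tag{21}$$

By Jensen's inequality and (20), also $\mathbb E[(S_k+\Omega)^{1/4}\mathbf 1_{\mathcal E^c}]\le C$ for all $k_1\le k\le n$.

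Let $\varphi_d$ be independent of the data. We compare $S_{k+1}$ with $S_k(1+\Theta_k)$ by (18) with $\epsilon=\eta$, (19) and (16). We then replace $\Theta_k$ by $\varphi_d$, conditionally on the first $k$ samples. On $\mathcal E$ this costs $C(\eta S_k/d)^q$ by Lemma A.7. Off $\mathcal E$ it costs $C(S_k/d)^q$ by (19), which (21) controls. Since $1\le C\eta p/D$, we obtain

$$\mathcal W_q\big(S_{k+1},S_k(1+\varphi_d)\big)\le C(\eta/d)^q\big(\mathbb ES_k^q+(p/D)^q\big).\tag{22}$$

*Step 3: the starting value.* We have $\lambda+n-k_0=D$ and $w'\perp H_{k_1}$. So on $\mathcal E$, (17) gives

$$\big|Q_{k_0}(w'+v)-D\|v\|^2\big|\le CD\big(\eta\|v\|^2+\Omega/\eta\big)\qquad\text{for }v\in H_{k_1}.$$

Minimizing over $w'+v\in\mathcal I_{k_0}$ yields $|DS_{k_0}-\Phi_{k_0}|\le C(\eta\Phi_{k_0}+D\Omega/\eta)$ on $\mathcal E$. Lemma A.5, (16) and (21) now give

$$\mathbb E|DS_{k_0}-\Phi|\le C\eta p.\tag{23}$$

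*Step 4: accumulating the errors.* Define $U_{k_0}=\Phi/D$ and $U_{k+1}=U_k(1+\varphi_{d_k})$, with independent factors. Conditioning on the factor gives

$$\mathcal W_q\big(S_k(1+\varphi_d),U_k(1+\varphi_d)\big)\le\mathbb E(1+\varphi_d)^q\;\mathcal W_q(S_k,U_k).\tag{24}$$

For $k_0\le k\le n'$, set $\Delta_k=(d_k-1)\mathcal W_1(S_k,U_k)$. Since $\mathbb E(1+\varphi_d)=(d-1)/(d-2)$, the quantity $(d_k-1)\mathbb EU_k$ is constant and at most $Cp$. Hence $\mathbb ES_k\le(Cp+\Delta_k)/(d_k-1)$. By (22), (23) and (24),

$$\Delta_{k+1}\le\Delta_k+\frac{C\eta(p+\Delta_k)}{d_k}+\frac{C\eta p}D,\qquad\Delta_{k_0}\le C\eta p .$$

There are at most $D$ steps, $\sum_k1/d_k\le\log p$, and $\eta\log p\le1$. Thus $\Delta_{n'}\le C\eta p\log p$.

From here on, $q$ is the exponent in the theorem. We claim that

$$\mathcal W_q(S_n,U_n)\le C\Big(\frac{\eta p\log p}{\lambda+1}\Big)^q,\qquad\mathbb ES_n^q\le C\Big(\frac p{\lambda+1}\Big)^q.\tag{25}$$

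For $\lambda\ge2$ we have $n'=n$, so this has just been shown. For $\lambda\le1$, mollifying test functions at scale $\mathcal W_1$ gives $\mathcal W_{1/4}\le C\mathcal W_1^{1/4}$. Hence both bounds hold at time $n'$ with $q=1/4$. They persist through the remaining one or two steps by (20), (22) and (24), because $\mathbb E(1+\varphi_d)^{1/4}<\infty$ for $d=1,2$.

*Step 5: identifying the law.* Let $Z_d=g_1^2+\dots+g_d^2$ for independent standard Gaussians $g_i$. By beta–gamma independence, the ratios $Z_{d+1}/Z_d$ are independent and distributed as $1+\varphi_d$. We may therefore realize

$$U_n=\frac\Phi D\prod_{d=\lambda+1}^D\frac{Z_{d+1}}{Z_d}=\frac{Z_{D+1}}D\cdot\frac\Phi Z,\qquad Z=Z_{\lambda+1}.$$

Each of the three quantities

$$\mathbb E\big|\mathcal L(\hat w)-\operatorname{tr}(\Gamma M)S_n\big|^q,\qquad\mathbb E\Big|U_n-\frac\Phi Z\Big|^q,\qquad\mathbb E\Big|\frac{\operatorname{tr}(\Gamma M)\Phi}Z-\mathcal L(\bar w)-\frac VZ\Big|^q$$

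is at most $C(\eta p/(\lambda+1))^q$. To see this, recall that $\lambda+1\le D\le C\eta p$.

- For the first, use (16), (17) and (25) on $\mathcal E$. Off $\mathcal E$, use $\mathcal L(\hat w)\le C(S_n+\Omega)$ with (21) or its version for the power $1/4$.
- For the second, use Hölder's inequality, $\|Z_{D+1}/D-1\|_{L^4}\le CD^{-1/2}$ and $\mathbb E((\lambda+1)/Z)^{4q/3}\le C$.
- The third is at most $C+C\,\mathbb E(\lambda/Z)^q\le C$ by Lemma A.4.

Together with (25), these bounds prove (8), since $\eta\log p\le Cp^{-c'/2}$. ∎

### A.4 Proof of Theorem 4.1

For a sample set $\mathcal S$, let $\hat w_{\mathcal S}$ be its minimum-norm interpolator, and let $\Pi_{\mathcal S}$ project onto the orthogonal complement of its features. Every interpolator $v$ of $\mathcal S$ equals $\hat w_{\mathcal S}+\Pi_{\mathcal S}v$. Therefore

$$\|v-w\|^2-\|\hat w_{\mathcal S}-w\|^2=\|\Pi_{\mathcal S}(v-w)\|^2-\|\Pi_{\mathcal S}w\|^2.\tag{26}$$

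Take $\mathcal S=\mathcal M_{t-1}\cup\mathcal D_t$ and $v=w^{(t)}$, and note that $\Pi_{\mathcal S}w^{(t)}=\Pi_{\mathcal S}w^{(t-1)}$. Given the earlier datasets, the range of $\Pi_{\mathcal S}$ is a uniformly random subspace of codimension $n_t$ in the range of $\Pi_{\mathcal M_{t-1}}$. The conditional mean of $\Pi_{\mathcal S}$ is thus

$$\Big(1-\frac{n_t}{p-|\mathcal M_{t-1}|}\Big)\Pi_{\mathcal M_{t-1}} .$$

Since $w^{(t-1)}$ interpolates $\mathcal M_{t-1}$, we may apply (26) again with $\mathcal S=\mathcal M_{t-1}$ and $v=w^{(t-1)}$. Taking expectations and using Theorem 3.2 gives (10). ∎

## B Limitations and Future Work

Theorem 3.2 is exact but needs spherical symmetry. Theorem 3.3 removes that symmetry at the price of an error term, whose exponent $c$ is small and has not been optimized. Away from the threshold and for linear labels, Song et al. (2026) give explicit rates, and Wu et al. (2026) allow decaying spectra for ridge regression. We do not improve on those aspects.

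Assumption (B) excludes discrete features and singular covariances. The latter arise in architectures with task-specific heads, which are a natural next case. We also do not treat $n>p$. The paper is purely theoretical and makes no claim about deep networks.
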